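# Copying by Selection: Tight Bounds for Subtraction-Free Coverage and for Approximate Cost Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data sources often copy from one another by running selection queries. Das Sarma, Dong and Halevy model this by a DAG whose edges carry range predicates. For a DAG of size $m$ over a fixed number $k$ of attributes, they compute the coverage of a set of sources in time $O(m^{k+1})$.

We prove, unconditionally, that the exponent $k+1$ is optimal for *subtraction-free* computation, which only adds and multiplies tuple counts and selectivities. This holds even for independent attributes. The same number governs the search for a cheapest set of sources that returns all tuples: ratio $(k+1)\ln m+O(1)$ is achievable in polynomial time, and ratio $(k+1-\epsilon)\ln m$ is NP-hard.

If at most $m^\gamma$ sources add tuples of their own, where $0<\gamma\le1$, both statements hold with $k+\gamma$ in place of $k+1$. We then compute coverage in time $\tilde O(m^{k+\gamma}+m^{(k+3)/2})$. For coverage algorithms that may subtract, our lower bounds are only conditional.

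## 1. INTRODUCTION

An integration system that knows which sources copy from which can skip sources that have nothing new to offer. Das Sarma, Dong and Halevy [6] formalized the questions such a system faces. The *coverage problem* asks what fraction of all tuples a given set of sources holds. The *cost-minimization problem* (CMP) asks for a cheapest set that holds them all.

In their *select-copying* model, each copying relationship is labeled by a conjunction of range predicates. They compute coverage by cutting the attribute space into cells and traversing the DAG once per cell [6, Theorem 3.10]. They also propose two shortcuts, and the following example shows that neither is valid in general.

**EXAMPLE 1.1.** *A catalogue $S_0$ lists books whose price and year are independent. Source $S_1$ copies the cheaper half, $S_2$ the newer half, and $S_3$ the more expensive half.*

*The coverage of $\{S_1,S_2\}$ is $3/4$. The procedure for independent attributes in [6, Corollary 3.11] examines one attribute at a time and ignores the other predicates. It finds every price covered by $S_2$ and every year covered by $S_1$, so it returns $1$.*

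*The proof of [6, Theorem 4.2] discards edges with nontrivial predicates before solving CMP. This loses the solution $\{S_1,S_3\}$.* □

Predicates therefore interact, and we ask what the interaction costs. A tuple's fate depends only on its cell and on the source that created it, so there are $O(m^{k+1})$ kinds of tuples. We show that, in two precise senses, a DAG of size $m$ can be as difficult as an unstructured set system with that many elements.

### 1.1 Summary of Contributions

Call a source an *origin* if it adds tuples of its own. Table 1 summarizes our results.

**Table 1: Bounds for a fixed number $k\ge1$ of attributes and at most $m^\gamma$ origins, $0\le\gamma\le1$. Here $\epsilon>0$ is any constant.**

| Measure | Upper bound | Lower bound | Condition on the lower bound |
|---|---|---|---|
| Coverage, subtraction-free operations | $O(m^{k+\gamma})$ | $m^{k+\gamma-\epsilon}$ | none |
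| Coverage, time | $\tilde O(m^{k+\gamma}+m^{(k+3)/2})$ | $m^{k+\gamma-\epsilon}$ | Orthogonal Vectors conjecture; $k+\gamma-\epsilon\ge1$ |
| Coverage, time for $k\le2$ | as above | $m^{(k+3)/2-\epsilon}$ | combinatorial algorithms; combinatorial clique conjecture |
| CMP, approximation ratio | $(k+\gamma)\ln m+O(1)$ | $(k+\gamma-\epsilon)\ln m$ | P $\ne$ NP; $\gamma>0$ |

The first and last rows are our main results. For $k\ge 2$, the first shows that no subtraction-free repair of Corollary 3.11 of [6] can achieve its quadratic bound. Its proof also gives a nearly optimal separation between OR-circuits and SUM-circuits. The last row shows that each attribute adds $\ln m$ to the best ratio achievable in polynomial time.

Section 2 defines the problems. Section 3 treats coverage and Section 4 treats CMP. Section 5 discusses related work. All proofs are in Appendix A.

## 2. PROBLEM DEFINITION

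**Dependency between sources:** A *select-copying DAG* has a node for each source. An edge $S\to S'$ means that $S$ copies all tuples of $S'$ that satisfy the edge's predicate. A predicate is a conjunction of comparisons between the attributes $A_1,\dots,A_k$ and constants. As in [6], each tuple is tagged with its origin, and tuples of different origins are distinct.

We write $m$ for the number of nodes plus edges, and $r$ for the number of origins. Parallel edges are allowed, since subdividing them at most triples $m$. Hidden constants may depend on $k$.

**Cells:** A predicate confines each attribute to an interval, so it cuts that attribute's domain at most twice. List all cuts on an attribute in order, with multiplicity. They divide the domain into at most $2m+1$ *ranges*, some possibly empty. A *cell* is a product of $k$ ranges.

Following [6], we assume that the number $n(S,x)$ of tuples that origin $S$ adds in cell $x$ can be looked up in constant time. An instance is *uniform* if all domains are finite and every origin adds exactly one tuple for each combination of values.

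**Coverage:** A set $\mathcal T$ of sources *covers* the pair $(S,x)$ if some path from $\mathcal T$ to $S$ has all its predicates true in $x$. The coverage of $\mathcal T$ is the sum of $n(S,x)$ over covered pairs, divided by the sum over all pairs.

With independent attributes and common selectivities, $n(S,x)=n_S\prod_i p_{i,x_i}$. The number of covered tuples is then the *coverage polynomial*

$$F=\sum_{(S,x)\text{ covered}} n_S\prod_{i=1}^k p_{i,x_i}.$$

The variables $n_S$ and $p_{i,a}$ stand for arbitrary nonnegative weights, with one $p_{i,a}$ for each nonempty range. Normalization is left to a final division.

**DEFINITION 2.1 (SUBTRACTION-FREE CIRCUIT).** *A subtraction-free circuit has variables and nonnegative constants as inputs, and two-input addition and multiplication gates. Its size is its number of gates. It must compute the required polynomial identically, and it may depend arbitrarily on the DAG and on $\mathcal T$.* □

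This is the usual monotone arithmetic model. It includes any method that splits the covered region into disjoint pieces and factors and shares subexpressions. Summing cell by cell gives size $O(rm^k)$.

**Cost models:** The cost of a set of sources is its cardinality (NSCM), the sum of the sizes of its sources (LCM), or the sum of arbitrary given costs (ASCM). CMP asks for a set of minimum cost with coverage $1$.

## 3. THE COVERAGE PROBLEM

We first improve the algorithm of [6] when origins are few (Section 3.1). We then prove the subtraction-free lower bound (Section 3.2) and consider unrestricted algorithms (Section 3.3).

### 3.1 Avoiding one traversal per cell

Nearby cells have nearly the same graph. In a block of $B^k$ adjacent cells only $O(B)$ edges can change, so the graph can be contracted to their endpoints. We do this directly for $B\approx\sqrt m$, and then halve the blocks recursively.

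**THEOREM 3.1.** *For fixed $k\ge1$, coverage can be computed exactly in time $O\big((rm^k+m^{(k+3)/2})\log m\big)$.* □

For $k\ge3$, the factor $m$ that [6] pays per cell thus becomes $r$, up to a logarithm.

### 3.2 A lower bound without subtraction

**THEOREM 3.2.** *Fix $k\ge1$, $\gamma\in[0,1]$ and $\epsilon>0$. For arbitrarily large $m$ there are a select-copying DAG of size $m$ with at most $m^\gamma$ origins, and a set $\mathcal T$ consisting of one source, such that every subtraction-free circuit for the coverage polynomial has size at least $m^{k+\gamma-\epsilon}$. The same bound holds for the polynomial that counts the uncovered tuples.* □

Arrange the variables in $k+1$ *groups*. Group $0$ consists of the $n_S$, and group $i$ consists of the $p_{i,a}$. A *full monomial* has exactly one variable from each group. Let $W$ be the number of full monomials.

A *$t$-rectangle* is a set $P\times Y$ of $t^2$ full monomials, where $P$ and $Y$ are sets of $t$ monomials on complementary sets of groups. For a function $H$ on full monomials, let $\langle F,H\rangle$ be the sum of the coefficients of $F$ weighted by $H$.

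The usual route to a bound like Theorem 3.2 is to show that $F$ contains no large rectangle. Our instances contain very large ones, because origins that feed the same copier are covered together. We show instead that the covered pairs cannot be even approximately *partitioned* into large rectangles.

**LEMMA 3.3.** *Let $F$ be a nonzero sum of distinct full monomials, computed by a subtraction-free circuit of size $\kappa$. Let $t\ge2$. Suppose that $H$ takes values $\pm1$ and has average in $[-\beta,\beta]$ on every $t$-rectangle. Then*

$$|\langle F,H\rangle|\le\beta W+(\kappa+1)t^3.\qquad\square$$

It remains to find a small DAG whose coverage polynomial correlates with such an $H$. Our DAG computes the OR of a constant number of inner products, and $H$ is their parity.

**LEMMA 3.4.** *Fix $k\ge1$ and $\delta\in(0,1)$. There is a constant $\beta>0$ such that, for all large $n$ and all $1\le r\le n$, there are a DAG with $r$ origins and attribute domains $\{0,\dots,n-1\}$, a set $\mathcal T$ consisting of one source, an integer $t=O(n^\delta)$ with $t\ge2$, and a $\pm1$-valued function $H$, satisfying:*

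1. *$n\le m\le n^{1+10\delta}$ and $W=rn^k$;*
2. *$H$ has average in $[-\beta,\beta]$ on every $t$-rectangle;*
3. *$|\langle F,H\rangle|\ge3\beta W$ and $|\langle\bar F,H\rangle|\ge3\beta W$, where $\bar F$ is the polynomial of the uncovered pairs.* □

The case $k=1$ has a consequence outside data integration. An *OR-circuit* computes the product of a fixed $0/1$ matrix with a vector over the Boolean semiring. A *SUM-circuit* does so over the nonnegative integers, using additions only.

**COROLLARY 3.5.** *For every $\epsilon>0$ and all large $n$, some $n\times n$ matrix has an OR-circuit with at most $n^{1+\epsilon}$ wires, while all its SUM-circuits have at least $n^{2-\epsilon}$ wires.* □

### 3.3 Unrestricted algorithms

For algorithms that may subtract, we give reductions. In the *$K$-Orthogonal Vectors* problem ($K$-OV), we receive $K$ lists of $n$ vectors in $\{0,1\}^d$. The question is whether one vector can be chosen from each list so that no coordinate is $1$ in all of them.

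**THEOREM 3.6.** *The following hold for uniform instances.*

- *Let $k\ge1$, $\gamma\in[0,1]$ and $k+\gamma-\epsilon\ge1$. If coverage with at most $m^\gamma$ origins can be computed in time $O(m^{k+\gamma-\epsilon})$, then $(k+1)$-OV can be solved in time $n^{k+1-\epsilon}d^{O(1)}$.*
- *Let $k\in\{1,2\}$. Detecting a $(k+3)$-clique in an $n$-vertex graph reduces, in time $O(n^2)$, to one coverage instance with one origin and $m=O(n^2)$.* □

The Orthogonal Vectors conjecture rules out the conclusion of the first item (see [21]). The combinatorial clique conjecture says that no combinatorial algorithm detects $K$-cliques in time $O(n^{K-\epsilon})$ (see [13]). Under both, each term of Theorem 3.1 is necessary for combinatorial algorithms, up to $m^{o(1)}$.

This evidence should be read with care. The Strong Exponential Time Hypothesis was the customary support for the first conjecture, and a refutation of it was announced in 2026 (see [2]). Theorems 3.2 and 4.2 use neither conjecture.

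## 4. THE COST-MINIMIZATION PROBLEM

The upper bound follows by viewing CMP as set cover on origin–cell pairs.

**THEOREM 4.1.** *For fixed $k$ and each of the three cost models, CMP has a polynomial-time algorithm with ratio $1+\ln r+k\ln(2m+1)$.* □

For full copying, the same argument gives $1+\ln r$. One might hope that the extra term is an artifact, since the sources have only $m$ edges among them to describe $m^k$ cells. The next theorem shows that it is not.

**THEOREM 4.2.** *Fix $k\ge1$, $\gamma\in(0,1]$ and $\epsilon>0$. Under each of NSCM, LCM and ASCM, it is NP-hard to approximate CMP within $(k+\gamma-\epsilon)\ln m$ on DAGs with at most $m^\gamma$ origins. This holds even for uniform instances in which each predicate mentions at most two attributes and each copying path has at most five edges.* □

Hardness proofs for set cover use *partition systems*, and the gap they give is the logarithm of the system's size. Listing such a system in the DAG would give only $\ln m$. We use a product of $k+1$ systems, one for the origin and one for each attribute. Each set depends on just one factor, selected by a hash function. The sizes of the descriptions add, while the sizes of the systems multiply.

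**LEMMA 4.3.** *Fix $k\ge1$, $q\ge2$, $\eta\in(0,1)$ and $\gamma\in(0,1]$, and put $\theta=q/(q-1)$. Let $D=\Theta(\log n)$, $D_0=\lfloor\gamma D\rfloor$, $D_1=\dots=D_k=D$, and $d=\lfloor(1-\eta)\sum_iD_i\rfloor$. For large $n$, one can construct in polynomial time*

- *at most $4n^2$ hash functions $h:[n]\to\{0,\dots,k\}$, and*
- *sets $X_i$ with $|X_i|\le\theta^{D_i}n^{o(1)}$ and maps $\chi_{i,\lambda}:X_i\to[q]$, for $0\le i\le k$ and $\lambda\in[n]$,*

*with the following property. For every $\Lambda\subseteq[n]$ with $|\Lambda|\le d$ and every $c:\Lambda\to[q]$, there are $h$ and $x_i\in X_i$ such that $\chi_{h(\lambda),\lambda}(x_{h(\lambda)})\ne c(\lambda)$ for all $\lambda\in\Lambda$.* □

## 5. CONCLUSIONS AND RELATED WORK

For fixed $k$, we determined the exponent of subtraction-free coverage computation and, assuming P $\ne$ NP, the leading constant in the approximability of CMP. Both equal $k+1$ in general, and both fall with the number of origins. We have not proved an unconditional lower bound for algorithms that subtract.

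The model and the cell decomposition come from [6], which also proves a $\log\alpha$ ratio for CMP, where $\alpha$ is the largest source size. With one origin and only direct copiers, coverage is Klee's measure problem, which can be solved in time $O(m^{k/2})$ for $k\ge3$ [3]. Theorem 3.1 is a multidimensional version of the contraction technique for offline dynamic reachability [15]. The reductions in Theorem 3.6 follow the dynamic lower bounds of [1] and [13].

Monotone circuit lower bounds for database queries appear in [8]. Lemma 3.3 combines two earlier ideas: the thin-set method of [12], which requires that large rectangles be absent, and the use of discrepancy against monotone circuits [4, 18]. Correlating a composed function with a parity is the idea of the pattern matrix method [19]. Our hash functions use ideas from [11, 20]. The best earlier separation of the kind in Corollary 3.5 that we know of is $O(n)$ versus $\Omega(n^{3/2}/\log^2n)$ [10].

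Theorem 4.2 builds on the $(1-\epsilon)\ln m$ hardness of set cover [7, 9, 16]. Hashing into independent gadgets is the idea behind splitters [17], and lower bounds of the form dimension times logarithm are known for $\epsilon$-nets [14]. What is new here is the realization of the product system by a DAG that is only about as large as one factor.

## APPENDIX

## A. PROOFS

A *link from $u$ to $v$* means that $v$ copies from $u$, so links point in the direction in which tuples travel. A link with no stated predicate copies everything.

**Proof of Theorem 3.1:** For $k=1$, one traversal per cell takes total time $O(m^2)$. So let $k\ge2$. Add a root that copies everything from each source of $\mathcal T$.

Pad each list of ranges with empty ranges to a common length $M=\Theta(m)$ that is a power of two. The truth of a comparison in a range, empty or not, is determined by which side of the corresponding cut the range lies on.

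A *block of side $B$*, for $B$ a power of two, is a product of aligned intervals of $B$ ranges. An edge is *undecided* in a block if one of its cuts lies strictly inside one of these intervals. There are at most $k(B-1)$ such edges. Every other predicate is constant on the block.

The *fixed graph* of the block consists of the decided edges whose predicates are true. The *terminals* are the root and the endpoints of undecided edges. The *summary* records, for each terminal, the terminals and origins that it reaches in the fixed graph.

Let $B_0=\Theta(\sqrt m)$. We compute the summary of each block of side $B_0$ by one traversal per terminal. This takes total time $O((M/B_0)^kB_0m)=O(m^{(k+3)/2})$.

Now consider one of the $2^k$ half-side blocks inside a block of side $B$. Its terminals are among the old ones. Its fixed graph is the old one plus some formerly undecided edges, and these join old terminals. Any path from a terminal splits at the added edges into paths of the old fixed graph, each starting at an old terminal.

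It therefore suffices to take the transitive closure of the old terminal relation together with the added edges, and then to take unions of the old origin sets. This takes time $O(B^3+B^2r)$.

For $k\ge2$ and $B\le B_0$, one level of the recursion costs

$$O\big((M/B)^k(B^3+B^2r)\big)=O\big(m^{(k+3)/2}+rm^k\big),$$

and there are $O(\log m)$ levels. At side $1$ no edge is undecided, so the root's origin set lists exactly the covered pairs of that cell. We add up their counts, and all counts, in time $O(r)$ per cell. □

**Proof of Lemma 3.3:** Eliminate nodes that compute zero or do not feed the output. Inequalities between polynomials are meant coefficientwise.

If node $g$ computes $F_g$, then $QF_g\le F$ for some nonzero $Q\ge0$. Fixing one monomial of $Q$ shows that all monomials of $F_g$ use the same groups, with one variable from each.

Call a polynomial *flat* if it is a nonnegative combination of sums of $t$ distinct monomials. Every nonnegative polynomial is a flat polynomial plus a nonnegative remainder with fewer than $t$ monomials. Indeed, while at least $t$ monomials remain, we may pick $t$ of them and subtract their least coefficient from each.

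We define a remainder $R_g$ for each node, from the inputs upward. For an input, let $R_g=F_g$. For a gate with children $g'$ and $g''$, form $R_{g'}+R_{g''}$ or $R_{g'}R_{g''}$, according to the type of the gate. This polynomial has fewer than $t^2$ monomials. Split it as $B_g+R_g$, where $B_g$ is flat and $R_g$ has fewer than $t$ monomials.

By induction,

$$F_g=R_g+\sum_{\text{gates }h}B_hY_{h,g}\qquad\text{for some }Y_{h,g}\ge0.$$

The step is immediate for a sum. For a product it follows from

$$F_{g'}F_{g''}=R_{g'}R_{g''}+(F_{g'}-R_{g'})F_{g''}+R_{g'}(F_{g''}-R_{g''}).$$

At the output we obtain $F=R+\sum_hB_hY_h$, and we omit the terms with $B_h=0$. Since $B_hY_h\le F$, the monomials of $Y_h$ use the groups complementary to those of $B_h$.

Split $Y_h=Y_h'+Y_h''$, where $Y_h'$ is flat and $Y_h''$ has fewer than $t$ monomials. Each $B_hY_h''$ has fewer than $t^3$ monomials, and its coefficients are at most $1$ because it is bounded by $F$. These terms and $R$ therefore contribute at most $(\kappa+1)t^3$ to $|\langle F,H\rangle|$.

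The rest, $\sum_hB_hY_h'$, is a nonnegative combination of $t$-rectangles whose coefficients sum to at most $W$. It contributes at most $\beta W$. □

**Proof of Lemma 3.4:** Define the constants

$$s=\lceil(k+2)/\delta\rceil,\qquad L=\lceil2s/\delta\rceil,\qquad\beta=2^{-L-3},$$

and the parameters

$$b=\lceil\delta\log_2n\rceil,\quad t_0=\lceil n^\delta\rceil,\quad u=(k+1)t_0,\quad t=2u/\beta,\quad\tau=ut_0.$$

We view a vector in $\mathbb F_2^{Lb}$ as $L$ blocks of $b$ bits, and a subscript $\ell$ selects a block.

*Vectors for origins.* Choose $f(v)\in\mathbb F_2^{Lb}$ for each origin $v\in[r]$ so that any $2s$ or fewer of these vectors are linearly independent. This can be done greedily, because each choice must avoid at most $n^{2s-1}<2^{Lb}$ sums.

*Vectors for cells.* Identify a cell $x$ with the integer $\sum_ix_in^{i-1}<n^k$. Let $\pi_1<\dots<\pi_J$ be the first $J=\lceil k\tau^2\log_2n\rceil$ primes. Choose independent, uniformly random tables $T_j:\mathbb Z_{\pi_j}\to\mathbb F_2^{Lb}$, and put

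$$g(x)=\sum_{j=1}^JT_j(x\bmod\pi_j).$$

For any set of at most $\tau$ cells, the product of their pairwise differences has fewer than $J$ prime factors. Some $\pi_j$ therefore gives them distinct residues. Conditioning on the other tables shows that their values of $g$ are independent and uniform. Thus $g$ is $\tau$-wise independent.

*The DAG.* For each $\ell\in[L]$, create sources $(j,i,w,\rho)$ for $j\in[J]$, $0\le i\le k$, $w\in\mathbb F_2^b$ and $\rho\in\mathbb Z_{\pi_j}$, together with sources $(J+1,0,w,0)$. Add the following links:

- from origin $v$ to $(1,0,w,0)$, whenever $\langle f_\ell(v),w\rangle=1$;
- from $(j,i-1,w,\rho)$ to $(j,i,w,\rho+an^{i-1}\bmod\pi_j)$ with predicate $A_i=a$, for each $1\le i\le k$ and each value $a$;
- from $(j,k,w,\rho)$ to $(j+1,0,w+T_j(\rho)_\ell,0)$;
- from $(J+1,0,0,0)$ to a target source shared by all $\ell$.

Let $\mathcal T$ consist of the target. A tuple in cell $x$ that enters at $(1,0,w,0)$ travels to $(J+1,0,w+g_\ell(x),0)$. Hence

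$$(v,x)\text{ is covered}\iff\langle f_\ell(v),g_\ell(x)\rangle=1\text{ for some }\ell.\tag{1}$$

We have $J=O(n^{4\delta}\log n)$ and $\pi_J=O(J\log J)$. So

$$m=O\big(2^b(r+J\pi_Jn)\big)=O(n^{1+9\delta}\log^3n).$$

Clearly $m\ge n$, and item 1 follows.

*The sign function.* Put $H(v,x)=(-1)^{\langle f(v),g(x)\rangle}$. We claim that the product of $H$ over any nonempty set of at most $2s$ distinct pairs has expectation zero. To see this, group the pairs by cell. For each cell that occurs, the sum of the corresponding $f(v)$ is nonzero, and the values of $g$ at these cells are independent and uniform.

*Rectangles.* Fix a nonempty set $I\subseteq\{1,\dots,k\}$. Fix a set $P$ of $t_0$ monomials on the groups outside $I$, which include group $0$. For a monomial $y$ on $I$, let $Z_y$ be the sum of $H$ over $P\times\{y\}$.

In the expansion of $Z_y^{2s}$, only terms in which every pair occurs an even number of times have nonzero expectation. So $\mathbb E Z_y^{2s}\le(2st_0)^s$. Call $y$ *bad* if $|Z_y|>\beta t_0/2$. By Markov's inequality, for large $n$,

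$$\Pr[y\text{ is bad}]\le\Big(\frac{8s}{\beta^2t_0}\Big)^s=O(n^{-k-2})\le n^{-k-1}.$$

Each $Z_y$ involves at most $t_0$ cells, and different $y$ involve different cells. Any $u$ of the $Z_y$ are therefore independent. The probability that at least $u$ monomials $y$ are bad is at most $(n^k\cdot n^{-k-1})^u=n^{-u}$.

There are at most $2^kn^{kt_0}$ choices of $(I,P)$. So with probability $1-o(1)$, every choice has fewer than $u$ bad monomials. In that event, every set $Y$ of $t$ monomials on $I$ satisfies

$$\Big|\sum_{P\times Y}H\Big|\le ut_0+t\beta t_0/2=\beta tt_0.$$

Given a $t$-rectangle, let $P'$ be its side that contains group $0$. Averaging this bound over the $t_0$-subsets $P$ of $P'$ gives item 2.

*Correlation.* By (1), each pair is uncovered with probability at least $2^{-L}$, because this event imposes at most $L$ homogeneous linear conditions on $g(x)$. The uncovered fraction lies in $[0,1]$. It is therefore at least $2^{-L-1}=4\beta$ with probability at least $2^{-L-1}$.

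The sum of $H$ over all pairs has mean $0$ and variance $W$. Its absolute value is thus at most $\beta W$ with probability $1-o(1)$.

Fix tables for which both of these events and the rectangle event hold. By (1), $H=1$ on every uncovered pair, so $\langle\bar F,H\rangle\ge4\beta W$. It follows that $\langle F,H\rangle\le\beta W-4\beta W=-3\beta W$, which proves item 3. □

**Proof of Theorem 3.2:** Apply Lemma 3.4 with $r=\lfloor n^\gamma\rfloor\le m^\gamma$. By Lemma 3.3, a circuit of size $\kappa$ for $F$ or $\bar F$ satisfies $(\kappa+1)t^3\ge2\beta rn^k$. Hence $\kappa=\Omega(n^{k+\gamma-3\delta})$. Since $m\le n^{1+10\delta}$, the theorem follows by taking $\delta$ small. □

**Proof of Corollary 3.5:** Take $k=1$ and $r=n$ in Lemma 3.4, and consider the matrix of covered pairs. By (1), it is the union of $L2^b=O(n^\delta)$ all-ones submatrices, one for each $(\ell,w)$. This gives an OR-circuit with $O(n^{1+\delta})$ wires.

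A SUM-circuit with $\kappa$ wires gives a subtraction-free circuit for $F$ of size at most $\kappa+2n$. The preceding proof then yields $\kappa=\Omega(n^{2-3\delta})$. Take $\delta<\epsilon/3$. □

**Proof of Theorem 3.6:**

**First bullet:** Call the lists $U_0,\dots,U_k$. Split $U_0$ into $O(n^{1-\gamma})$ parts of size at most $\lfloor n^\gamma\rfloor$. For each part, create one origin per vector, and let $A_i$ range over the vectors of $U_i$.

For each coordinate $j$, create sources $Q_{j,0},\dots,Q_{j,k}$. Link to $Q_{j,0}$ every origin whose vector has a $1$ in coordinate $j$. Link $Q_{j,i-1}$ to $Q_{j,i}$ with predicate $A_i=a$, for each $a\in U_i$ with a $1$ in coordinate $j$. Let $\mathcal T=\{Q_{j,k}:j\in[d]\}$.

A tuple is covered exactly when its $k+1$ vectors share a $1$. So the coverage is below $1$ exactly when an orthogonal choice exists within this part. Pad the instance so that $n\le m=O(dn)$. The total time is $O(n^{1-\gamma}(dn)^{k+\gamma-\epsilon})$.

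**Second bullet:** Number the vertices $0,\dots,n-1$, and write $A_i=na_i+b_i$ with *digits* $a_i,b_i\in\{0,\dots,n-1\}$. For a vertex $y$, each of the conditions "$a_i=y$", "$b_i=y$" and "$a_i$ is adjacent to $y$" can be imposed by at most $n$ parallel links.

To test that two digits are adjacent, use two layers of $n$ sources. A tuple enters source $y$ of the first layer if the first digit is $y$. It moves to source $z$ of the second layer along each graph edge $yz$. It leaves if the second digit is $z$. Place these tests in series after the origin, one for each pair of digits, and append one more test.

- For $k=2$: enter at $b_1$, move to a neighbor $v$, check that $a_1$ and $a_2$ are adjacent to $v$, move to a neighbor $z$, and leave if $b_2=z$.
- For $k=1$: enter at $b_1$, move to a neighbor $v$, and check that $a_1$ is adjacent to $v$. Then move to a neighbor $w$, check that $a_1$ is adjacent to $w$, move to a neighbor $z$, and leave if $b_1=z$.

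Each move or check uses a new layer of $n$ sources and $O(n^2)$ links. A tuple reaches the last source exactly when its digits extend to a $(k+3)$-clique. So that source has positive coverage if and only if such a clique exists. □

**Proof of Theorem 4.1:** There are at most $r(2m+1)^k$ pairs $(S,x)$ with $n(S,x)>0$. The pairs covered by each source, and hence the source's size, can be listed in polynomial time. CMP is weighted set cover on these pairs. On $z$ elements, the greedy algorithm has ratio at most $1+\ln z$ [5]. □

**Proof of Lemma 4.3:** We use the anti-universal sets of [17], in the form quoted in [9]. For fixed $q$, one can deterministically construct a set $X$ of size $\theta^{D'}D'^{O(\log D')}\log n$ and maps $\chi_\lambda:X\to[q]$ for $\lambda\in[n]$, in time polynomial in $n$ and $|X|$, with the following property. For any $D'$ or fewer distinct indices $\lambda$ and any values $c(\lambda)$, some $x\in X$ has $\chi_\lambda(x)\ne c(\lambda)$ for all of them. Take $X_i$ and $\chi_{i,\lambda}$ from this construction with $D'=D_i$.

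Choose a prime $P\in(n,2n]$. Cut $\mathbb Z_P$ into $k+1$ intervals, with the length of interval $i$ within $1$ of $PD_i/\sum_jD_j$. For $a,a'\in\mathbb Z_P$, let $h(\lambda)$ be the index of the interval containing $a\lambda+a'$.

For random $a,a'$, the values $h(\lambda)$ are pairwise independent. The number of $\lambda\in\Lambda$ with $h(\lambda)=i$ has mean at most $(1-\eta)D_i+o(1)$, and its variance is at most its mean. By Chebyshev's inequality, it exceeds $D_i$ with probability $O(1/D_i)=o(1)$.

Some $h$ therefore sends at most $D_i$ elements of $\Lambda$ to each $i$. Choose each $x_i$ to handle the elements sent to $i$. □

**Proof of Theorem 4.2:**

*Label cover.* An instance is a bipartite multigraph with edge set $E$. Each edge $e$ carries a partial map $\pi_e$ from labels of its left end to labels of its right end. A labeling satisfies $e$ if $\pi_e$ maps the left label to the right label.

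Let $n$ bound the numbers of vertices, edges and labels. By [7, Corollary 1.4], it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most an $O(1/\log^3n)$ fraction can. (If edges are weighted, replace an edge of normalized weight $w$ by $\lfloor wn^2\rfloor$ copies. This changes only the hidden constant.)

*Parameters.* Decreasing $\gamma$ slightly, we may assume it is rational. Fix a small rational $\eta>0$, and fix $q$ with $q\ln\theta\le1+\eta$. Let $a=2q+8$, and let $D$ be the least integer with $\theta^{\eta\gamma D}\ge n^a$. Apply Lemma 4.3, and put

$$\rho=(1-\eta)d/q=O(\log n).$$

*A set system.* A *test* is a sequence $(e_1,\iota_1),\dots,(e_q,\iota_q)$ of pairs of edges in which all $e_j$ have the same right end, and $\iota_j$ has the same left end as $e_j$. A *context* $\omega$ consists of a test and a hash function $h$. There are at most $4n^{2q+2}$ contexts.

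A *point* is a tuple $(\omega,x_0,\dots,x_k)$ with $x_i\in X_i$. At this point, label $\lambda$ has *color* $\chi_{h(\lambda),\lambda}(x_{h(\lambda)})$.

There is a *candidate* $C_{\iota,\sigma}$ for each edge $\iota$ and label $\sigma$. It contains the point if, for some $j$ with $\iota_j=\iota$, the label $\pi_{e_j}(\sigma)$ is defined and has color $j$.

*Completeness.* Suppose a labeling satisfies all edges. For each $\iota$, choose $C_{\iota,\sigma}$ where $\sigma$ is the label of the left end of $\iota$. At any point, the label of the test's right vertex has some color $j$, and the candidate chosen for $\iota_j$ contains the point. So $|E|$ candidates cover all points.

*Soundness.* Suppose at most $\rho|E|$ candidates cover all points. Let $\Lambda_\iota$ be the set of $\sigma$ for which $C_{\iota,\sigma}$ is chosen.

Draw a test as follows. Take the right end of a uniform edge. Choose the $e_j$ independently and uniformly among the edges at that vertex. Choose each $\iota_j$ independently and uniformly among the edges at the left end of $e_j$.

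Each $\iota_j$ is then uniform in $E$, so $\sum_j|\Lambda_{\iota_j}|$ has mean at most $q\rho=(1-\eta)d$. With probability at least $\eta$, this sum is at most $d$.

For such a test, two of the sets $\pi_{e_j}(\Lambda_{\iota_j})$ must intersect. Otherwise, set $c(\lambda)=j$ for each $\lambda$ in the $j$th set, and Lemma 4.3 gives an uncovered point. By symmetry, with probability at least $\eta/q^2$ the first two sets intersect and both $\Lambda_{\iota_1}$ and $\Lambda_{\iota_2}$ have size at most $d$.

Now label all vertices independently. A left vertex picks a uniform incident edge $\iota$ and takes a uniform label from $\Lambda_\iota$. A right vertex picks a uniform incident edge $e$, then a uniform edge $\iota$ at the left end of $e$, then a uniform $\sigma\in\Lambda_\iota$, and takes $\pi_e(\sigma)$. Undefined choices are made arbitrarily.

The choices made at the two ends of a uniform edge are distributed as the first two pairs of a random test. So the expected fraction of satisfied edges is at least $\eta/(q^2d^2)=\Omega(1/\log^2n)$. For large $n$, negative instances therefore need more than $\rho|E|$ candidates.

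*The DAG.* Let $A_1$ range over the pairs $(\omega,x_1)$ in lexicographic order, so that fixing $\omega$ is a range predicate. For $i\ge2$, let $A_i$ range over $X_i$.

Create $R=\lfloor\rho|E|\rfloor+1$ *replicas*. Each has one origin for every $x_0\in X_0$, and a *hub* that copies all these origins. The data are uniform, so the tuples of a replica correspond exactly to the points.

Create one source for each candidate $C_{\iota,\sigma}$. Consider each replica, each context $\omega$, each $j$ with $\iota_j=\iota$ and $\lambda=\pi_{e_j}(\sigma)$ defined, and each $y\in X_i$ with $\chi_{i,\lambda}(y)=j$, where $i=h(\lambda)$.

- If $i=0$, the candidate copies from the replica's origin $y$ the tuples with context $\omega$.
- If $i\ge1$, it copies from the replica's hub the tuples with context $\omega$ and $x_i=y$.

In every replica, the candidate now holds exactly its set of points. If parallel edges are unwanted, subdivide these edges and count each new source as part of its replica.

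Finally, add $\lceil R|X_0|/\eta\rceil$ further origins and one source $Z$ that copies them all. Let every candidate and every replica source copy all of $Z$. The sizes of candidates and replica sources then lie between $|Z|$ and $(1+\eta)|Z|$. Each predicate mentions at most two attributes, and each path has at most five edges.

*The gap.* In a positive instance, $|E|$ candidates hold all tuples.

In a negative instance, suppose a solution contains at most $\rho|E|<R$ candidates and replica sources in total. Then some replica has none of its sources chosen. Outside the replica, its tuples occur only in candidates. The chosen candidates therefore cover all points, contradicting soundness.

The gap is thus at least $\rho$ under NSCM, and hence under ASCM. Under LCM it is at least $\rho/(1+\eta)$.

*The size.* For large $n$ we have $R\le n^2$, and there are at most $n^2$ candidates. Counting the edges above gives

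$$m\le n^a\theta^D\le\theta^{(1+\eta)D},\qquad r\le n^a\theta^{\gamma D}\le\theta^{\gamma(1+\eta)D}.$$

Add isolated empty sources until $m=\lceil\theta^{(1+\eta)D}\rceil$. Then $r\le m^\gamma$, the reduction takes polynomial time, and $\ln m\le(1+\eta)^2D/q+o(1)$. Since $d=(1-\eta)(k+\gamma)D-O(1)$,

$$\frac{\rho}{1+\eta}\ge\left(\frac{(1-\eta)^2}{(1+\eta)^3}-o(1)\right)(k+\gamma)\ln m.$$

For small $\eta$ and large $n$, this exceeds $(k+\gamma-\epsilon)\ln m$. □
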